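# DUAL ATTAINMENT IN MULTIDIMENSIONAL $L_p$ SPECTRAL ESTIMATION WITH A CONTINUUM OF LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality theorem of Ben-Tal, Borwein and Teboulle for the nonnegative spectral density of least $L_p$ norm, $1<p<\infty$, is extended from finite to compact sets of lags. When the reference measure is infinite, the lags are assumed to include a neighborhood of the origin. A constraint qualification is introduced which reduces to the interior point condition for finitely many lags and is equivalent to an exponential bound on a dual level set. Under it, the optimal density is a power of the positive part of an entire function of exponential type. For Lebesgue measure, an unconstrained dual problem is shown to have a unique solution in two cases. In the first, the lags form a convex body and some feasible density varies at a non-quasianalytic rate. In the second, the lags form an interval, or a ball in any dimension with isotropic data, and the only further requirement is that the problem have more than one feasible point.

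**Key words.** spectral estimation, infinite-dimensional convex duality, constraint qualifications, entire functions, positive definite continuation

**AMS subject classifications.** 49N15, 90C34, 42A82, 30D15

## 1. Introduction

In spectral estimation one looks for a density $s\ge0$ on $K\subset\mathbb R^n$ that reproduces measured correlations:

$$r(\delta)=\int_K e^{jk\cdot\delta}s(k)\,dk,\qquad \delta\in\Delta\qquad(j=\sqrt{-1}).\tag{1.1}$$

There are usually many solutions, and Goodrich and Steinhardt [12] proposed selecting the one of least $L_2$ norm. Ben-Tal, Borwein and Teboulle [3, Thm. 4.1] treated every $L_\alpha$ norm, $1<\alpha<\infty$, for finite $\Delta$ and a finite measure $dk$. They proved that if $r$ is interior to the cone of extendible vectors, then an unconstrained dual problem is attained, and the optimal density is

$$s_*=d\,(P_*)_+^{\beta-1},\qquad 1/\alpha+1/\beta=1,\quad d=\alpha^{1-\beta},\tag{1.2}$$

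where $P_*$ is a trigonometric polynomial.

For finitely many constraints the theory has since been carried to general integrands and to boundary data; see Borwein and Lewis [7], Lewis [20], and Csiszár and Matúš [10]. A continuous aperture, however, gives infinitely many constraints, and Borwein [6] showed that the natural dual formula can fail for infinite systems. Léonard [19] obtains generalized multipliers for such systems under an intrinsic core condition. That condition never holds when $dk$ is Lebesgue measure on $\mathbb R^n$ and $\Delta$ is a neighborhood of $0$ (Remark 2.1). For an interval of lags, Krein [15] described all solutions, and Chover [9] and Gabardo [11] studied the logarithmic entropy, for which the sign constraint is inactive. We know of no analogue of the theorem of [3] for a continuum of lags.

In this paper we prove such an analogue, with an entire function of exponential type in the place of $P_*$. In §2 we formulate the problem for compact $\Delta$, assuming that $dk$ is finite or that $\Delta$ is a neighborhood of $0$. In §3 we introduce a constraint qualification (ECQ), characterize it, and derive it from a logarithmic integrability condition. We also show that a strictly positive feasible density, which suffices in [3], is no longer enough. In §4 we prove (1.2) under (ECQ), which includes the theorem of [3]. For Lebesgue measure and convex $\Delta$ we then obtain dual attainment, provided some feasible density varies slowly enough.

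The most complete results are in §5. They concern Lebesgue measure, with $\Delta$ an interval, or a ball in $\mathbb R^n$ carrying isotropic data. There *either the problem has only one feasible point, or the unconstrained dual has a unique solution and (1.2) holds*. Section 6 states what remains open, and two lemmas are proved in the Appendix.

## 2. The estimation problem for a compact set of lags

Let $\Delta\subset\mathbb R^n$ be compact with $0\in\Delta=-\Delta$. Let $dk$ be a positive Borel measure on $K\subset\mathbb R^n$, finite on bounded sets. We assume throughout that

$$dk\text{ is finite, or }\Delta\text{ is a neighborhood of }0.\tag{2.1}$$

The *Lebesgue case* is that of Lebesgue measure on $K=\mathbb R^n$. Fix $1<\alpha<\infty$, let $\beta$ and $d$ be as in (1.2), and put $c=d/\beta<1$. The letter $C$ denotes constants that may change from line to line. We write $t_+=\max(t,0)$, $\log_+t=(\log t)_+$ and $\log_-t=(-\log t)_+$.

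Let $S$ be the nonnegative cone of $L_1(dk)\cap L_\alpha(dk)$, let $As$ be the right side of (1.1), and put $E=A(S)$. Given $0\ne r\in E$, we consider

$$\text{(P)}\qquad \inf\Big\{I(s):=\int_K s^\alpha dk\ :\ As=r,\ s\in S\Big\}.$$

The role of trigonometric polynomials is played by the real vector space $\mathcal P$ of functions

$$P(z)=\int_\Delta e^{-jz\cdot\delta}dp(\delta),\qquad z\in\mathbb C^n,$$

where $p$ is a complex measure with $p(-B)=\overline{p(B)}$. These functions are entire, and are real and bounded on $\mathbb R^n$. For continuous $g$ with $g(-\delta)=\overline{g(\delta)}$ (*conjugate symmetric*), put $(g,P)=\int\bar g\,dp$. Then $(As,P)=\int Ps\,dk$. The dual objective is

$$\Phi(P)=(r,P)-c\int_K P_+^\beta dk\in[-\infty,\infty).$$

It comes from Young's inequality: for $s\ge0$ and real $t$,

$$s^\alpha+ct_+^\beta-st\ge0,\quad\text{with equality if and only if } s=d\,t_+^{\beta-1}.\tag{2.2}$$

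The following lemma is standard (compare [19, Thm. 3.2]).

**LEMMA 2.1.** (i) *Let $g$ be continuous and conjugate symmetric on $\Delta$, and let $\lambda>0$. Then $g=As$ for some $s\in S$ with $\|s\|_\alpha\le\lambda$ if and only if $(g,P)\le\lambda\|P_+\|_\beta$ for all $P\in\mathcal P$.*

(ii) *Problem (P) has a unique solution $s_*$, and $I(s_*)=\sup_{\mathcal P}\Phi$.*

*Proof.* Suppose that $s_i\in S$ converges weakly in $L_\alpha$ to $s$ and that $As_i\to g$ uniformly. The measures $s_i\,dk$ have bounded masses $As_i(0)$. They are also tight: by Hölder's inequality if $dk$ is finite, and otherwise by Lévy's inequality, since the $As_i$ are equicontinuous at $0$. Hence $s\in S$ and $As=g$.

Consequently the convex set $\{As:s\in S,\ \|s\|_\alpha\le\lambda\}$ is uniformly closed. Its support function is $\lambda\|P_+\|_\beta$, so (i) follows by separation. The same compactness argument gives a minimizer for (P), which is unique by strict convexity.

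By (2.2), $\Phi\le I(s_*)$. If $0<\lambda<\|s_*\|_\alpha$, then (i) gives $P$ with $(r,P)>\lambda\|P_+\|_\beta$. Here $\|P_+\|_\beta>0$, since otherwise $(r,P)\le0$. Therefore $\sup_{t>0}\Phi(tP)\ge\lambda^\alpha$. □

We shall work with the level set $\mathcal L=\{P\in\mathcal P:\Phi(P)\ge-2\}$. On it,

$$c\|P_+\|_\beta^\beta-2\le(r,P)\le\|s_*\|_\alpha\|P_+\|_\beta .$$

Thus there is $M$ such that, for every $P\in\mathcal L$ and every feasible $s$,

$$\|P_+\|_\beta\le M,\qquad \int|P|s\,dk=2\int P_+s\,dk-(r,P)\le2M\|s\|_\alpha+2.\tag{2.3}$$

*Remark 2.1.* In the Lebesgue case $E$ has empty intrinsic core. Indeed, take a Schwartz function $0\le\kappa\in\mathcal P$ with $\kappa\ge1$ on the unit ball. Given $r\in E$, choose points $x_i$ with $(r,\kappa(\cdot-x_i))\le4^{-i}$, and let $s'=\sum2^{-i}1_{B(x_i,1)}$. For each $\varepsilon>0$ we have $(r-\varepsilon As',\kappa(\cdot-x_i))<0$ for large $i$. Hence $r-\varepsilon As'\notin E$.

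## 3. A constraint qualification for a continuum of lags

In view of Remark 2.1, we ask $r$ to be interior to $E$ only in certain directions. Let $\mathcal O$ be the real Fréchet space of entire functions on $\mathbb C^n$ that are conjugate symmetric on $\mathbb R^n$.

**(ECQ)** For every $g\in\mathcal O$ there is $\varepsilon>0$ such that $r+\varepsilon g|_\Delta\in E$.

If $\Delta$ is finite, every conjugate symmetric function on $\Delta$ extends to an element of $\mathcal O$. In that case (ECQ) says that $r\in\operatorname{int}E$.

**THEOREM 3.1.** *(ECQ) holds if and only if there are $C,R>0$ such that*

$$|P(z)|\le Ce^{R|z|}\qquad(P\in\mathcal L,\ z\in\mathbb C^n).\tag{3.1}$$

*Proof.* Assume (ECQ). If $r+\varepsilon g=As$, then $\varepsilon(g,P)\le M\|s\|_\alpha+2$ on $\mathcal L$. The same applies to $-g$. So the functionals $(\cdot,P)$, $P\in\mathcal L$, are pointwise bounded on $\mathcal O$. By the Banach–Steinhaus theorem there are $C,R$ with

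$$|(g,P)|\le C\sup_{|\zeta|\le R}|g(\zeta)|\qquad(g\in\mathcal O,\ P\in\mathcal L).$$

The functions $g_1(\zeta)=(e^{j\bar z\cdot\zeta}+e^{jz\cdot\zeta})/2$ and $g_2(\zeta)=(e^{j\bar z\cdot\zeta}-e^{jz\cdot\zeta})/(2j)$ lie in $\mathcal O$, and $P(z)=(g_1,P)-j(g_2,P)$. This gives (3.1).

Conversely, (3.1) and Cauchy's estimates give, for every multi-index $\nu$,

$$\Big|\int\delta^\nu dp\Big|=|\partial^\nu P(0)|\le C(eR)^{|\nu|}\qquad(P\in\mathcal L).$$

Expanding $g\in\mathcal O$ in its Taylor series, we find $C_g>0$ with $|(g,P)|\le C_g$ on $\mathcal L$.

Now let $P\in\mathcal P$ have $P_+\in L_\beta$, and put $N=(1+\|s_*\|_\alpha)\|P_+\|_\beta-(r,P)$. Then $N\ge\|P_+\|_\beta$ and $N\ge-(r,P)$, so $P/t\in\mathcal L$ for every $t>N$. Hence $(g,P)\le C_gN$, that is,

$$(r+g/C_g,P)\le(1+\|s_*\|_\alpha)\|P_+\|_\beta.$$

By Lemma 2.1(i), $r+g/C_g\in E$. □

To obtain a usable sufficient condition we need a form of the Poisson estimate.

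**LEMMA 3.1.** *Let $f$ be entire on $\mathbb C$ with $|f(\zeta)|\le Ce^{a|\operatorname{Im}\zeta|}$. For $\zeta\in\mathbb C$, $\rho>0$ and $T=|\zeta|+\rho$,*

$$\log|f(\zeta)|\le aT+\frac{5T^2}{\rho}\int_{\mathbb R}\frac{\log_+|f(t)|}{T^2+t^2}\,dt.$$

*Proof.* For nonreal $\xi$ we have the classical inequality [14, Ch. III]

$$\log|f(\xi)|\le a|\operatorname{Im}\xi|+\int\frac{|\operatorname{Im}\xi|}{\pi|t-\xi|^2}\log_+|f(t)|\,dt.$$

Average it over the disc $|\xi-\zeta|<\rho$ and use the subharmonicity of $\log|f|$. The averaged kernel is at most $1/\rho$ for all $t$, as is seen by integrating first in $\operatorname{Re}\xi$. It is at most $4T/(\pi t^2)$ for $|t|\ge2T$. Both cases are covered by the bound $5T^2/(\rho(T^2+t^2))$. □

For $n=1$ the hypothesis of the next theorem is Krein's condition [16]. The passage from a pencil of lines to $\mathbb C^n$ follows an idea of Sibony and Wong [21]. We use the Brudnyi–Ganzburg inequality [8]: if $B$ is a ball in $\mathbb R^n$, $D\subset B$ has positive measure, and $Q$ is a real polynomial of degree at most $l$, then

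$$\sup_B|Q|\le(4n|B|/|D|)^l\sup_D|Q|.$$

**THEOREM 3.2.** *Let $w\ge0$ be a Borel function on $\mathbb R^n$ such that*

$$\int_{\mathbb R}\frac{\log_-w(x+t\theta)}{1+t^2}\,dt<\infty\tag{3.2}$$

*for a set of $(x,\theta)\in\mathbb R^n\times S^{n-1}$ of positive measure. Then there are $C,R$ with*

$$|P(z)|\le Ce^{R|z|}\int_{\mathbb R^n}|P|w\,dx\qquad(P\in\mathcal P,\ z\in\mathbb C^n).\tag{3.3}$$

*In particular, (ECQ) holds if $s\,dk\ge w\,dx$ for some feasible $s$.*

*Proof.* Give the sphere total mass one. Choose a ball $B_0$ and a set $G\subset B_0\times S^{n-1}$, of measure $2\eta>0$, on which the integrals (3.2) are at most $M_0$.

Let $\int|P|w\,dx\le1$. By Fubini's theorem, the function

$$J(x,\theta)=\int\frac{(|P|w)(x+t\theta)}{1+t^2}\,dt$$

has integral at most $\pi$. So $J\le\pi/\eta$ on a subset of $G$ of measure at least $\eta$. This subset has a section $\{x\}\times\Theta$ in which $\Theta$ has measure at least $\eta'=\eta/|B_0|$. The point $x$ and the set $\Theta$ depend on $P$, but the constants below do not.

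Since $\log_+|P|\le|P|w+\log_-w$, we have

$$\int\frac{\log_+|P(x+t\theta)|}{1+t^2}\,dt\le M_0+\pi/\eta\qquad(\theta\in\Theta).$$

Lemma 3.1 with $\rho=1+|\zeta|$ gives $|P(x+\zeta\theta)|\le e^{R_0(1+|\zeta|)}$ for $\theta\in\Theta$ and $\zeta\in\mathbb C$.

Expand $P(x+z)=\sum Q_l(z)$ in homogeneous polynomials. Cauchy's estimates give $|Q_l|\le e^{R_0}(eR_0)^l/l!$ on $\Theta$, and hence on $\{t\theta:0\le t\le1,\ \theta\in\Theta\}$. By the Brudnyi–Ganzburg inequality, the same bound holds on the real unit ball with an extra factor $(4n/\eta')^l$.

For real $u,v$, the number $2^{-l}Q_l(u+jv)$ is a Fourier coefficient of $\varphi\mapsto Q_l(u\cos\varphi+v\sin\varphi)$. Therefore

$$|Q_l(z)|\le e^{R_0}(R|z|)^l/l!,\qquad R=8neR_0/\eta'.$$

Summing over $l$ proves (3.3), because $x\in B_0$. The last assertion follows from (2.3) and Theorem 3.1. □

*Remark 3.1.* Integration of (3.2) over $|x|<1$ and over $\theta$ shows that the hypothesis follows from

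$$\int_{\mathbb R^n}\frac{\log_-w(k)}{(1+|k|)^{n+1}}\,dk<\infty.\tag{3.4}$$

It even suffices that this integral converge over the unit neighborhood of an open double cone with vertex $0$. No regularity of $w$ is required.

The logarithmic condition is sharp in every dimension. To see this we use Beurling's gap theorem [14, Ch. VII]: a finite complex measure $\lambda$ on $\mathbb R$ is zero if its Fourier transform vanishes on an interval and $\int_0^\infty(1+t^2)^{-1}\log|\lambda|([t,\infty))\,dt=-\infty$.

**PROPOSITION 3.1.** *In the Lebesgue case, let $\omega\ge0$ be nondecreasing with $\int_0^\infty\omega(t)(1+t^2)^{-1}dt=\infty$. Put*

$$w(k)=(1+|k|)^{-n-3}e^{-\omega(|k|)},\qquad s=(1+1_{\{k_1>0\}})w,\qquad r=As.$$

*Then $s_*=s$, although $s$ is strictly positive and is not almost everywhere equal to $d\,F_+^{\beta-1}$ for any continuous $F$.*

*Proof.* The last statement is clear from the jump of $s$. We show that $s$ is the only feasible point.

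Let $s'$ be feasible, and let $\nu,\nu'$ be the images of $s\,dk,s'dk$ under $k\mapsto\theta\cdot k$, where $|\theta|=1$. Their Fourier transforms agree on some interval $[-a,a]$. We have $\int_{[t,\infty)}(1+\tau^2)d\nu(\tau)\le Ce^{-\omega(t)}$ for $t\ge0$. By the Cauchy–Schwarz inequality and Beurling's theorem, the Schwartz functions with spectrum in $(0,a)$ are therefore dense in $L_2((1+t^2)\nu)$.

So for nonreal $z$ there are such functions $f_i$ with $\int|1-(t-z)f_i|^2d\nu\to0$. These integrals, like the integrals of $f_i$, are the same for $\nu'$. Hence $\int(t-z)^{-1}d\nu=\int(t-z)^{-1}d\nu'$, and $\nu=\nu'$. As $\theta$ is arbitrary, $s=s'$. □

## 4. Duality theory under (ECQ)

We first obtain the explicit form of the optimal density.

**THEOREM 4.1.** *Assume (ECQ). Every maximizing sequence for $\Phi$ in $\mathcal P$ has a subsequence converging locally uniformly on $\mathbb C^n$. Each limit $F_*$ is an entire function of exponential type, real on $\mathbb R^n$, and*

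$$s_*=d\,(F_*)_+^{\beta-1}\qquad dk\text{-a.e.}\tag{4.1}$$

*Moreover, $F_*$ is integrable against every feasible density, and*

$$\min(\mathrm P)=\min_{s\ \mathrm{feasible}}\int F_*s\,dk-c\int(F_*)_+^\beta dk.\tag{4.2}$$

*If $dk$ is absolutely continuous with respect to Lebesgue measure, then (4.1) determines $F_*$, and every maximizing sequence converges to it.*

*Proof.* A maximizing sequence $P_i$ lies eventually in $\mathcal L$. By Theorem 3.1 and Montel's theorem, we may assume that $P_i\to F_*$ locally uniformly, with $|F_*(z)|\le Ce^{R|z|}$. By Lemma 2.1,

$$\int\big(s_*^\alpha+c(P_i)_+^\beta-P_is_*\big)dk=I(s_*)-\Phi(P_i)\to0.$$

The integrands are nonnegative, so Fatou's lemma and (2.2) give (4.1). Integrability of $F_*$ against feasible densities follows from (2.3) and Fatou's lemma.

The functions $(P_i)_+$ are bounded in $L_\beta$ and converge pointwise, hence weakly. Applying Fatou's lemma to the negative parts, we obtain $\limsup(r,P_i)\le\int F_*s\,dk$ for every feasible $s$. On the other hand,

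$$\liminf(r,P_i)\ge I(s_*)+c\int(F_*)_+^\beta dk=\int F_*s_*\,dk.$$

This proves (4.2). Finally, in the absolutely continuous case (4.1) prescribes $F_*$ on a set of positive Lebesgue measure, and such a set determines an entire function. □

If $\Delta$ is finite, then $\mathcal P$ is finite-dimensional, so $F_*\in\mathcal P$ and $F_*$ maximizes $\Phi$. The hypotheses of [3, Thm. 4.1] imply $r\in\operatorname{int}E$ by [3, Thm. 2.2]. That theorem is therefore a special case of Theorem 4.1.

For infinite $\Delta$ the dual space has to be enlarged (see Remark 5.1). Let $X$ be the vector space of entire functions of exponential type, real on $\mathbb R^n$, that lie in the closure of $\mathcal P$ in $L_1(s\,dk)$ for every feasible $s$.

A real entire function $F$ of exponential type lies in $X$ if and only if

$$\int Fs\,dk\ \text{ exists and has the same finite value for all feasible }s.\tag{4.3}$$

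For necessity, approximate $F$ in $L_1((s+s')dk)$. For sufficiency, suppose $F$ is outside the closure for some $s$. The Hahn–Banach theorem gives a real $v$ with $|v|\le1$ and $A(vs)=0$, but $\int Fvs\,dk\ne0$. Since $(1+v)s$ is feasible, (4.3) fails.

We denote the value in (4.3) by $(r,F)$. It is linear in $F$, and we obtain the unconstrained dual problem

$$\text{(D)}\qquad\sup_{F\in X}\Big\{(r,F)-c\int_KF_+^\beta dk\Big\}.$$

**COROLLARY 4.1.** *In the Lebesgue case, assume (ECQ) and $F_*\in X$. Then $\min(\mathrm P)=\max(\mathrm D)$, and $F_*$ is the unique solution of (D). It is also the only $F\in X$ for which $d\,F_+^{\beta-1}$ is feasible.*

*Proof.* By (2.2), the objective of (D) is at most $I(s_*)$, with equality exactly when $d\,F_+^{\beta-1}=s_*$, that is, when $F=F_*$. If $s=d\,F_+^{\beta-1}$ is feasible, the objective at $F$ equals $I(s)\ge I(s_*)$. Hence $F=F_*$. □

It remains to decide when $F_*\in X$. The difficulty is that part of the mass of $P_is\,dk$ may escape to infinity. We shall use the elementary fact that

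$$\int G_iu\,d\lambda\to\int Gu\,d\lambda\tag{4.4}$$

whenever $G_i\to G$ locally uniformly, $G_i$ is bounded in $L_1(|\lambda|)$, and $u$ is continuous and vanishes at infinity.

**THEOREM 4.2.** *In the Lebesgue case, let $\Delta$ be a convex body. Suppose some feasible $s_0$ satisfies*

$$s_0(k+x)\le e^{\omega(|x|)}s_0(k)\qquad(k,x\in\mathbb R^n),$$

*where $\omega\ge0$ is nondecreasing and $\int_0^\infty\omega(t)(1+t^2)^{-1}dt<\infty$. Then (ECQ) holds and $F_*\in X$, so Corollary 4.1 applies.*

*Proof.* We have $\log_-s_0(k)\le C+\omega(|k|)$. Thus (3.4) holds for $s_0$, and (ECQ) follows. Let $P_i\to F_*$ be a maximizing sequence in $\mathcal L$, let $s$ be feasible, and put $h=s-s_0$. We prove $\int F_*h\,dk=0$ by the usual device of splitting the spectrum and shifting each piece inwards.

Choose $\rho>0$ with $\bar B(0,3\rho)\subset\Delta$. Ingham's construction by infinite products of the functions $\sin(\varepsilon t)/(\varepsilon t)$ (see [13], [14, Ch. IV]), applied in each coordinate, gives a symmetric probability measure $\nu$ on $\bar B(0,\rho)$ whose Fourier transform $\kappa$ satisfies

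$$0\le\kappa(k)\le C(1+|k|)^{-n-1}e^{-\omega(|k|)}.$$

Since $\kappa(\cdot-x)\in\mathcal P$,

$$\int\kappa(k-x)s(k)\,dk=\int\kappa(k-x)s_0(k)\,dk\le Cs_0(x).\tag{4.5}$$

Partition $\Delta+\bar B(0,\rho)$ into finitely many Borel sets $D_l\subset B(\delta_l,\rho)$, and put

$$\psi_l(k)=(2\pi)^{-n}\kappa(k)\int_{D_l}e^{-jk\cdot\delta}d\delta.$$

Convolution of $P\in\mathcal P$ with $\psi_l$ multiplies its measure $p$ by $1_{D_l}*\nu$. Hence $P=\sum_lP*\psi_l$, and the spectrum of $P*\psi_l$ lies in $\Delta\cap\bar B(\delta_l,2\rho)$.

Since $|\psi_l|\le C\kappa$, (4.5) and (2.3) show that $P_i*\psi_l$ is bounded in $L_1((s+s_0)dk)$. Also

$$\frac{|\psi_l(k-x)|}{s_0(x)}\le\frac{C(1+|k-x|)^{-n-1}}{s_0(k)},$$

and $1/s_0$ is locally bounded. The argument for (4.4) therefore gives $P_i*\psi_l\to F_**\psi_l$ locally uniformly. In particular $F_*=\sum_lF_**\psi_l$, and each term is integrable against $|h|$.

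Let $0<\varepsilon<1$, $\delta\in\Delta\cap\bar B(\delta_l,2\rho)$ and $|\eta|\le\rho$. By convexity,

$$\delta-\varepsilon\delta_l+\varepsilon\eta=(1-\varepsilon)\delta+\varepsilon(\delta-\delta_l+\eta)\in\Delta.$$

So $(P_i*\psi_l)(k)\,e^{j\varepsilon\delta_l\cdot k}\kappa(\varepsilon k)$ is the Fourier transform of a measure on $\Delta$, and its integral against $h$ is zero. Let $i\to\infty$ using (4.4), and then let $\varepsilon\to0$ using dominated convergence. We obtain $\int(F_**\psi_l)h\,dk=0$. Summing over $l$ gives (4.3). □

Theorem 4.2 covers densities comparable to $(1+|k|)^{-N}$ with $N>n$, or to $e^{-|k|^\gamma}$ with $0<\gamma<1$. Proposition 3.1 with concave $\omega$ shows that convergence of the integral cannot be dropped.

## 5. Duality for continuous time series and isotropic fields

Throughout this section we assume:

$$\text{the Lebesgue case,}\qquad\Delta=\{|\delta|\le a\},\qquad r\text{ radial if }n\ge2.\tag{5.1}$$

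No regularity is imposed on any feasible density. A *representing measure* is a finite positive measure on $\mathbb R^n$ with correlations $r$ on $\Delta$.

We begin with a reduction to one variable. Let $\mathcal B_a$ be the space of Fourier transforms of complex measures on $[-a,a]$, and let $\mathcal S_a$ be its subspace of Schwartz functions. A finite measure that annihilates $\mathcal S_a$ also annihilates $\mathcal B_a$. Indeed, $f(t)$ is the bounded limit of $f((1-\varepsilon)t)\varphi(\varepsilon t)$, where $\varphi\in\mathcal S_a$ and $\varphi(0)=1$.

For a measure $\nu$ on $\mathbb R^n$, put $\nu^\flat=\nu$ if $n=1$. If $n\ge2$, let $\nu^\flat$ be the even measure on $\mathbb R$ with $\int f\,d\nu^\flat=\int f(|k|)\,d\nu$ for even $f$. We identify densities with measures. Put $m_0=s_*^\flat$. If $n\ge2$, then $s_*$ is radial by uniqueness, and $m_0(t)=C|t|^{n-1}s_*(|t|)$. In all cases

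$$\int m_0^\alpha(1+|t|)^{-b}dt<\infty,\qquad b:=(n-1)(\alpha-1).\tag{5.2}$$

Let $\mathcal M$ be the set of finite positive measures on $\mathbb R$ that agree with $m_0$ on $\mathcal B_a$. For even $f\in\mathcal S_a$, the function $f(|k|)$ is a Schwartz function with spectrum in $\Delta$. This follows from the Paley–Wiener theorem and the inequality $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. Hence $\mu^\flat\in\mathcal M$ for every representing measure $\mu$.

Conversely, for $n\ge2$ each even element of $\mathcal M$ comes from a rotation invariant representing measure. The reason is that, for $\delta\in\Delta$, the spherical mean of $e^{jk\cdot\delta}$ is a function of $|k|$ belonging to $\mathcal B_a$.

For a finite measure $\mu$ on $\mathbb R$, write $W_\mu(z)=\int(t-z)^{-1}d\mu(t)$, $\operatorname{Im}z>0$. The next two lemmas are proved in the Appendix.

**LEMMA 5.1.** *Let $m$ be a finite positive measure on $\mathbb R$ with a nonzero absolutely continuous part. Suppose a nonzero real measure $\lambda$ with $|\lambda|\le C(1+|t|)^lm$, $l\in\mathbb N$, annihilates $\mathcal S_a$. Then so does $vm$, for some real $v$ with $0<\|v\|_{L_\infty(m)}\le1$.*

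**LEMMA 5.2.** *For each $\mu\in\mathcal M$ there is a density $m'\in\mathcal M$ satisfying (5.2) such that*

$$W_{m'}-W_{m_0}=v\,(W_\mu-W_{m_0}),\qquad v(jy)\to\tfrac12\quad(y\to\infty).$$

*If $\mu\ne m_0$, then also $\int\log_-m'(t)\,(1+t^2)^{-1}dt<\infty$.*

The following result takes the place of the Toeplitz matrix test of [3, Thm. 5.1].

**THEOREM 5.1.** *Under (5.1), the following are equivalent:*

(a) *$r$ has more than one representing measure;*

(b) *(P) has more than one feasible point;*

(c) *some feasible density satisfies (3.4);*

(d) *(ECQ) holds.*

*Proof.* Theorem 3.2 and Remark 3.1 give (c)⇒(d), and (b)⇒(a) is trivial.

Assume (d). Choose a compactly supported $\varphi\in S$ that is essentially unbounded on a set where $s_*$ is bounded. Then $-A\varphi$ extends to an element of $\mathcal O$, so $r-\varepsilon A\varphi=As'$ for some $\varepsilon>0$ and $s'\in S$. The feasible density $s'+\varepsilon\varphi$ differs from $s_*$. This proves (b).

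Assume (a), and let $\mu\ne s_*$ be a representing measure. We first show that $\mathcal M\ne\{m_0\}$. This is clear for $n=1$. For $n\ge2$, the Stone–Weierstrass theorem gives a real polynomial $Y$ with $\lambda:=(Y(\mu-s_*))^\flat\ne0$. The measure $\lambda$ annihilates $\mathcal S_a$, since multiplication by $Y$ does not enlarge spectra. Lemma 5.1 applies with $m=(\mu+s_*)^\flat/2$, and shows that $m$ and $(1+v)m$ are distinct elements of $\mathcal M$.

Lemma 5.2 now gives a density $m'\in\mathcal M$ satisfying (5.2) and having a finite logarithmic integral. For $n=1$ this is (c).

For $n\ge2$, replace $m'$ by its even part, and let $s'$ be the radial density with $(s')^\flat=m'$. It represents $r$, satisfies (3.4), and lies in $L_\alpha$ outside the unit ball. It remains to correct $s'$ near the origin. Put $w=\min(s',1)$ and $u=(s'-N)_+1_{\{|k|\le1\}}$. By (3.3), for sufficiently large $N\ge1$,

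$$\Big|\int Pu\,dk\Big|\le\tfrac12\int|P|w\,dk\qquad(P\in\mathcal P).$$

The Hahn–Banach theorem gives a real $h$ with $|h|\le w/2$ and $Ah=Au$. Then $s'-u+h$ is feasible and is at least $w/2$, which proves (c). □

To exclude escape of mass we use Krein's description of $\mathcal M$ [15]; see also [17] and [2, App. I]. Let $\mathcal N$ be the class of holomorphic functions on the upper half-plane with nonnegative imaginary part.

**KREIN'S THEOREM.** *Suppose $\mathcal M$ has more than one element. There are $\mu_\infty\in\mathcal M$, a holomorphic function $\chi$, and $q\in\mathcal N$ with*

$$q(jy)/y\to0,\qquad y\operatorname{Im}q(jy)\to\infty\qquad(y\to\infty),\tag{5.3}$$

*such that the functions $W_\mu$, $\mu\in\mathcal M$, are exactly $W_{\mu_\infty}$ and*

$$W_{\mu_\infty}-\frac{\chi}{\gamma+q},\qquad\gamma\in\mathcal N.\tag{5.4}$$

This is the formula for the generalized resolvents of multiplication by $t$, defined on the Schwartz functions with spectrum in $(0,a)$ and acting in their closure in $L_2(m_0)$. The operator is densely defined and has defect $(1,1)$. The limits (5.3) express the density of its domain in terms of its $Q$-function $q$; see [18].

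**THEOREM 5.2.** *Assume (5.1), and suppose (P) has more than one feasible point. Then $\min(\mathrm P)=\max(\mathrm D)$, and (D) has a unique solution $F_*$. This function has exponential type at most $a$, is radial if $n\ge2$, and satisfies $s_*=d\,(F_*)_+^{\beta-1}$. It is the only $F\in X$ for which $d\,F_+^{\beta-1}$ is feasible. Every maximizing sequence for $\Phi$ in $\mathcal P$ converges to it locally uniformly.*

*Proof.* By Theorem 5.1 and its proof, (ECQ) holds and $\mathcal M\ne\{m_0\}$. In view of Theorem 4.1 and Corollary 4.1, it remains to prove radiality, the bound on the type, and (4.3).

Take a maximizing sequence $P_i\in\mathcal L$. If $n\ge2$, averaging over rotations does not decrease the concave function $\Phi$. So we may take the $P_i$ radial, and then $F_*$ is radial. Let $f_i\in\mathcal B_a$ and $f_*$ be the restrictions of $P_i$ and $F_*$ to the first coordinate axis.

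Call $\mu\in\mathcal M$ *tame* if $\sup_i\int|f_i|\,d\mu<\infty$. By (2.3), $s^\flat$ is tame for every feasible $s$. Every density $m'\in\mathcal M$ satisfying (5.2) is also tame. Indeed, $\int f_im'dt=(r,P_i)$ is bounded, the $f_i$ are uniformly bounded on $[-1,1]$, and

$$\int_{|t|\ge1}(f_i)_+m'dt\le\Big(\int(f_i)_+^\beta|t|^{n-1}dt\Big)^{1/\beta}\Big(\int_{|t|\ge1}(m')^\alpha|t|^{-b}dt\Big)^{1/\alpha}\le C.$$

*The type.* By Lemma 5.2 there is a tame $m'$ with finite logarithmic integral. Then

$$\int\frac{\log_+|f_i|}{T^2+t^2}\,dt\le\frac C{T^2}+\int\frac{\log_-m'}{T^2+t^2}\,dt,$$

and the right side tends to $0$ as $T\to\infty$. Lemma 3.1 with $\rho=\varepsilon|\zeta|$ gives $\log|f_*(\zeta)|\le a(1+\varepsilon)|\zeta|+o(|\zeta|)$ for each $\varepsilon>0$. Thus $f_*$ has type at most $a$. So does $F_*$, since $F_*(z)=f_*(\sqrt{z\cdot z})$ when $n\ge2$.

*A limit at infinity.* Let $\mu$ be tame and put $\lambda=\mu-m_0$. As a function of $t$, the quotient $(f_i(t)-f_i(z))/(t-z)$ belongs to $\mathcal B_a$, so $\lambda$ annihilates it. Letting $i\to\infty$ and using (4.4), we obtain

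$$f_*(z)W_\lambda(z)=\int\frac{f_*(t)}{t-z}\,d\lambda(t).$$

By dominated convergence, the limit

$$\ell(\mu):=\lim_{y\to\infty}\big[-jy\,f_*(jy)\,(W_\mu-W_{m_0})(jy)\big]\tag{5.5}$$

exists and equals $\int f_*\,d\lambda$. In particular $\ell(s^\flat)=\int F_*(s-s_*)\,dk$ for feasible $s$.

The limit (5.5) in fact exists and is finite for *every* $\mu\in\mathcal M$, because it equals $2\ell(m')$ with $m'$ from Lemma 5.2. Since $\ell(m_0)=0$, property (4.3) will follow once we show that $\ell$ is constant on $\mathcal M$.

*Constancy of $\ell$.* Put $\Gamma(y)=jy\,f_*(jy)\chi(jy)$. If $\mu$ corresponds to $\gamma$ in (5.4), then

$$\ell(\mu)-\ell(\mu_\infty)=\lim_{y\to\infty}\frac{\Gamma(y)}{(\gamma+q)(jy)}.\tag{5.6}$$

So this limit exists and is finite for every $\gamma\in\mathcal N$. Taking $\gamma=0$ and using (5.3), we get $\Gamma(y)=o(y)$.

Suppose (5.6) is nonzero for some $\gamma$, and put $N=\gamma+q$. Then $N(jy)=o(y)$, while $y|N(jy)|\to\infty$ by (5.3). Comparing (5.6) for $\gamma$ and for $\gamma+u$, we see that

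$$\frac{N(jy)}{N(jy)+u(jy)}\ \text{ has a limit as }y\to\infty,\text{ for every }u\in\mathcal N.\tag{5.7}$$

Choose $y_1<y_1'<y_2<y_2'<\cdots$ tending to infinity, and write $\varepsilon_l=|N(jy_l)|$. The two growth properties of $N$ allow us to choose these numbers inductively so that, for all $i$,

$$\sum_{l\le i}\frac{2\varepsilon_ly_l}{y_i'}+\sum_{l>i}\frac{2\varepsilon_ly_i'}{y_l}\le\frac{|N(jy_i')|}{i}.$$

In particular $\sum\varepsilon_l/y_l<\infty$. Therefore

$$u(z)=\sum_l\varepsilon_ly_l\Big(\frac1{y_l-z}+\frac1{-y_l-z}\Big)$$

belongs to $\mathcal N$, and $u(jy)=j\sum_l2\varepsilon_ly_ly/(y_l^2+y^2)$.

Along $y_i'$ we have $u/N\to0$, so the limit in (5.7) is $1$. This forces $u(jy)/N(jy)\to0$. But $|u(jy_i)|\ge|N(jy_i)|$ for all $i$, a contradiction. Hence (5.6) vanishes for every $\gamma$, and $\ell$ is constant. □

*Remark 5.1.* The solution of (D) need not lie in $\mathcal P$ or in $L_\beta$. Let $n=1$ and $a=2$. Take $0\le\kappa\in\mathcal S_1$ with $\kappa\ge1$ on $[-1,1]$, and let $r=As_0$, where

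$$s_0=(1+k^2)^{-1}+\sum_{i\ge1}i\,1_{\{|k-x_i|\le2^{-i}\}}.$$

Choose $x_i\in2\pi\mathbb Z$ so sparse that all terms other than the $i$th contribute at most $8^{-i}$ to $\int\kappa(k-x_i)s_0\,dk$. Condition (3.4) holds for $s_0$.

For $P_i(k)=\kappa(k-x_i)(1-4^i(1-\cos k))$ we have $(r,P_i)\ge(i-2)2^{-i}$ and $\int(P_i)_+dk\le C2^{-i}$. So every feasible density is unbounded, and hence so is $F_*$. On the other hand, elements of $\mathcal P$, and functions of exponential type in $L_\beta$, are bounded on $\mathbb R$.

## 6. Conclusions

Under (2.1) and (ECQ), the explicit formula of [3] holds for compact sets of lags, with an entire multiplier of exponential type. In the settings of Theorems 4.2 and 5.2 this multiplier is the unique solution of an unconstrained dual problem. For Lebesgue measure, with an interval of lags or isotropic data on a ball, the formula can fail only when the data already determine the spectrum.

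For anisotropic data in dimension $n\ge2$, we do not know whether (ECQ) alone implies $F_*\in X$. In that generality we have proved (4.1), (4.2) and the convergence statements of Theorem 4.1, but not attainment in (D).

## Appendix

*Proof of Lemma 5.1.* The Cauchy transform argument goes back to M. Riesz and Mergelyan. The $L_2$ counterpart of the lemma is the stable density result of Borichev and Sodin [5, App. B]. Polynomial weights enter rotation invariant moment problems in the same way in Berg and Thill [4].

Put $\|f\|_i=\int|f|(1+|t|)^idm$. Let $(*_i)$ be the statement that $\{f\in\mathcal S_a:\|f\|_i\le1\}$ is locally bounded in $\mathbb C$. Fix a real $g\in\mathcal S_a$ with $g\lambda\ne0$ and $g(j)\ne0$.

For $f\in\mathcal S_a$, the function $(f(t)g(z)-g(t)f(z))/(t-z)$ lies in $\mathcal S_a$. Hence $fW_{g\lambda}=gW_{f\lambda}$. The function $W_{g\lambda}$ is bounded and not identically zero in $\operatorname{Im}z\ge1/2$. So $\log_-|W_{g\lambda}(t+j)|$ is integrable against $dt/(1+t^2)$. Since $|W_{f\lambda}(t+j)|\le C\|f\|_l$, Lemma 3.1 applied to $f(\cdot+j)$ gives $(*_l)$.

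Assume $(*_i)$ with $i\ge1$. The function $Df=(f-f(j)g/g(j))/(t-j)$ lies in $\mathcal S_a$, and

$$\|Df\|_i\le C(\|f\|_{i-1}+|f(j)|).$$

Thus $\{f:\|f\|_{i-1}+|f(j)|\le2\}$ is locally bounded. Suppose there were a sequence with $f(j)=1$ and $\|f\|_{i-1}\to0$. Montel's theorem and Fatou's lemma would give a nonzero entire function vanishing $m$-almost everywhere, which is impossible. So $|f(j)|\le C\|f\|_{i-1}$, and $(*_{i-1})$ follows.

By $(*_0)$, each element of the closure of $\mathcal S_a$ in $L_1(m)$ agrees $m$-almost everywhere with an entire function. The indicator of a half-line that splits the absolutely continuous part of $m$ into two nonzero pieces does not. So $\mathcal S_a$ is not dense in $L_1(m)$, and the Hahn–Banach theorem gives $v$. We may take $v$ real because $\mathcal S_a$ is closed under conjugation. □

*Proof of Lemma 5.2.* Write $W_0=W_{m_0}$ and $H=W_\mu-W_0$. Choose $\vartheta\in(0,1)$ with $b\vartheta\le1$, and put $\sigma=1+\vartheta(\alpha-1)\in(1,\alpha)$. Hölder's inequality and (5.2) give

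$$\int m_0^\sigma(1+|t|)^{-1}dt<\infty.\tag{A1}$$

Define

$$V(z)=1+\frac1{\pi j}\int\frac{m_0(t)^\sigma}{t-z}\,dt,\qquad Z=jC_0V^{1/\sigma}.$$

By Jensen's inequality, $\operatorname{Re}V\ge1+(\operatorname{Im}W_0/\pi)^\sigma$. Also $|\arg V^{1/\sigma}|\le\pi/(2\sigma)<\pi/2$. So, for a suitable constant $C_0>0$,

$$\operatorname{Im}Z\ge1+\operatorname{Im}W_0,\qquad|Z|\le C\operatorname{Im}Z.$$

It follows that $\operatorname{Im}(2Z+H)\ge\operatorname{Im}Z$. Thus $v=Z/(2Z+H)$ is bounded and holomorphic. Moreover $1-2v=H/(2Z+H)$ tends to $0$ along the imaginary axis.

Put $\Psi=W_0+vH$. This construction is modeled on the holomorphic retractions of the bidisc onto its diagonal (see [1]). With $\tau=Z-W_0$ and $Z_1=Z+H=\tau+W_\mu$, we have

$$\Psi+\tau=\frac{2ZZ_1}{Z+Z_1}.$$

Both $\operatorname{Im}Z$ and $\operatorname{Im}Z_1$ are at least $\operatorname{Im}\tau\ge1$. Therefore

$$\operatorname{Im}(\Psi+\tau)=\frac{2(|Z|^2\operatorname{Im}Z_1+|Z_1|^2\operatorname{Im}Z)}{|Z+Z_1|^2}\ge\operatorname{Im}\tau\,\Big(1+\frac{|Z-Z_1|^2}{|Z+Z_1|^2}\Big),$$

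and so

$$\operatorname{Im}\Psi\ge|1-2v|^2.\tag{A2}$$

Thus $\Psi\in\mathcal N$. Since $y\Psi(jy)$ is bounded, $\Psi=W_{m'}$ for a finite positive measure $m'$.

For a finite real measure $\lambda$ we have $W_\lambda(z)=j\int_0^\infty e^{jz\xi}\hat\lambda(\xi)\,d\xi$, where $\hat\lambda(\xi)=\int e^{-jt\xi}d\lambda(t)$. By the Paley–Wiener theorem, $\hat\lambda$ vanishes on $[-a,a]$ if and only if $|W_\lambda(z)|\le Ce^{-a\operatorname{Im}z}/\operatorname{Im}z$. This bound holds for $H$, and hence for $vH$. So $m'\in\mathcal M$.

Next we estimate $m'$. Since $vH=Z(1-2v)$,

$$(\operatorname{Im}\Psi)^\sigma\le C|V|.\tag{A3}$$

Let $J_0=[-2,2]$, $J_i=\{2^i<|t|\le2^{i+1}\}$ for $i\ge1$, and $J_i^*=J_{i-1}\cup J_i\cup J_{i+1}$, where $J_{-1}=\emptyset$. If $x\in J_i$ and $t\notin J_i^*$, then $|t-x|\ge(1+|t|)/4$. By (A1), the part of $V(x+jy)$ that comes from outside $J_i^*$ is bounded independently of $i$, $x$ and $y$.

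By M. Riesz's theorem on the Hilbert transform, the part that comes from $J_i^*$ has $L_{\alpha/\sigma}$ norm at most $C\|m_0^\sigma1_{J_i^*}\|_{\alpha/\sigma}$, uniformly in $y>0$. Summing with the weights $2^{-ib}$ and using (5.2), we obtain

$$|V(x+jy)|\le C+g_y(x),\qquad\sup_{y>0}\int g_y^{\alpha/\sigma}(1+|x|)^{-b}dx<\infty.$$

With (A3), this gives $(\operatorname{Im}\Psi)^\alpha\le C\operatorname{Im}\Psi+Cg_y^{\alpha/\sigma}$. Since $\int\operatorname{Im}\Psi(x+jy)\,dx=\pi m'(\mathbb R)$, the functions $\operatorname{Im}\Psi(\cdot+jy)$ are bounded in $L_\alpha((1+|x|)^{-b}dx)$. Letting $y\to0$, we conclude that $m'$ has a density satisfying (5.2).

Finally, suppose $\mu\ne m_0$. Then $1-2v$ is a bounded holomorphic function that is not identically zero, so the logarithm of its boundary modulus is integrable against $dt/(1+t^2)$. By (A2), $\pi m'\ge|1-2v|^2$ almost everywhere. This proves the last assertion. □

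## References

[1] J. AGLER AND J. E. MCCARTHY, *Pick Interpolation and Hilbert Function Spaces*, American Mathematical Society, Providence, RI, 2002.

[2] N. I. AKHIEZER AND I. M. GLAZMAN, *Theory of Linear Operators in Hilbert Space*, Vol. II, Ungar, New York, 1963.

[3] A. BEN-TAL, J. M. BORWEIN, AND M. TEBOULLE, *A dual approach to multidimensional $L_p$ spectral estimation problems*, SIAM J. Control Optim., 26 (1988), pp. 985–996.

[4] C. BERG AND M. THILL, *Rotation invariant moment problems*, Acta Math., 167 (1991), pp. 207–227.

[5] A. BORICHEV AND M. SODIN, *Weighted exponential approximation and non-classical orthogonal spectral measures*, Adv. Math., 226 (2011), pp. 2503–2545.

[6] J. M. BORWEIN, *On the failure of maximum entropy reconstruction for Fredholm equations and other infinite systems*, Math. Programming, 61 (1993), pp. 251–261.

[7] J. M. BORWEIN AND A. S. LEWIS, *Duality relationships for entropy-like minimization problems*, SIAM J. Control Optim., 29 (1991), pp. 325–338.

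[8] YU. A. BRUDNYI AND M. I. GANZBURG, *On an extremal problem for polynomials in $n$ variables*, Math. USSR-Izv., 7 (1973), pp. 345–356.

[9] J. CHOVER, *On normalized entropy and the extensions of a positive-definite function*, J. Math. Mech., 10 (1961), pp. 927–945.

[10] I. CSISZÁR AND F. MATÚŠ, *Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities*, Kybernetika, 48 (2012), pp. 637–689.

[11] J.-P. GABARDO, *Extension of positive-definite distributions and maximum entropy*, Mem. Amer. Math. Soc., 102 (1993), no. 489.

[12] B. K. GOODRICH AND A. STEINHARDT, *$L_2$ spectral estimation*, SIAM J. Appl. Math., 46 (1986), pp. 417–426.

[13] A. E. INGHAM, *A note on Fourier transforms*, J. London Math. Soc., 9 (1934), pp. 29–32.

[14] P. KOOSIS, *The Logarithmic Integral I*, Cambridge University Press, Cambridge, 1988.

[15] M. G. KREIN, *Sur le problème du prolongement des fonctions hermitiennes positives et continues*, Dokl. Akad. Nauk SSSR, 26 (1940), pp. 17–22.

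[16] M. G. KREIN, *On a problem of extrapolation of A. N. Kolmogoroff*, Dokl. Akad. Nauk SSSR, 46 (1945), pp. 306–309.

[17] M. G. KREIN AND H. LANGER, *Continuation of Hermitian positive definite functions and related questions*, Integral Equations Operator Theory, 78 (2014), pp. 1–69.

[18] H. LANGER AND B. TEXTORIUS, *On generalized resolvents and Q-functions of symmetric linear relations (subspaces) in Hilbert space*, Pacific J. Math., 72 (1977), pp. 135–165.

[19] C. LÉONARD, *Minimization of entropy functionals*, J. Math. Anal. Appl., 346 (2008), pp. 183–204.

[20] A. S. LEWIS, *Facial reduction in partially finite convex programming*, Math. Programming, 65 (1994), pp. 123–138.

[21] N. SIBONY AND P.-M. WONG, *Some results on global analytic sets*, Lecture Notes in Math. 822, Springer-Verlag, Berlin, 1980, pp. 221–237.
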